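# Minimax Consensus Graph Learning from Many Weak Views under the Multi-view Sparse Low-rank Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks on the same nodes are often recorded by many sources, each with its own degrees, noise level and sporadic errors. The multi-view sparse low-rank block model (msLBM) of Cai, Xia, Zhang and Zhou describes such data through a rank-$r$ consensus correlation matrix on $n$ nodes. Their main theorem allows $O(r)$ views and $O(n/r^2)$ biased entries per view, and concerns the global minimizer of a nonconvex loss. We first obtain sharper bounds for any number of views and $O(n/r)$ biased entries in every row. For $r$ up to nearly $\sqrt n$, we then construct a polynomial-time estimator whose entrywise error is minimax optimal, up to a constant in the noise term and logarithmic factors in the bias term. It recovers the consensus at the rate available when all degrees are known. This remains true when the number of views is superpolynomial and every view lies far below the spectral threshold.

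**Key words:** multi-view, consensus network, incidental parameters, entrywise error, minimax rate

## 1 Introduction

Clinical knowledge graphs can be learned from the co-occurrence of concepts in health records. Hospitals use the same concept at different frequencies, and local practice distorts some of the associations they record. A consortium of many small hospitals therefore holds many heterogeneous and individually weak views of one graph. We ask how much accuracy this heterogeneity costs.

Cai, Xia, Zhang and Zhou (2022), henceforth CXZZ, model $m$ such views by
$$
W_s=L_s+\Theta_s+E_s,\qquad L_s=H_sCH_s,\qquad s\in[m]. \tag{1}
$$
Here $C$ is an $n\times n$ correlation matrix of rank $r$, $H_s$ is a diagonal degree matrix, $\Theta_s$ is a bias with support $\Psi_s$, and $E_s$ is noise of level $\sigma_s$. Their Theorem 1 assumes $m\lesssim r$ and $|\Psi_s|\lesssim n/r^2$. With inverse-variance weights it gives
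$$
\sum_s\frac{\|\hat L_s-L_s\|_{\rm F}^2}{\sigma_s^2}\lesssim nr+\sum_s|\Psi_s|\log n,\qquad
\sum_s\frac{\|\hat L_s-L_s\|_\infty^2}{\sigma_s^2}\lesssim r^3+\frac{r^2\log n}{n}\sum_s|\Psi_s|, \tag{2}
$$
together with bounds for $\Theta_s$. They leave open denser biases and the convergence of their algorithm. They also suggest that $m\gg r$ calls for extra structure on the $H_s$.

Many views create an incidental parameter problem (Neyman and Scott, 1948). Averaging the $L_s$ multiplies $C$ entrywise by an unknown matrix, which may have high rank. Normalizing each view first introduces a nonlinear bias that averaging does not remove.

Several recent papers study related heterogeneity. Agterberg et al. (2025) cluster multilayer networks with layer-specific degrees, using a spectral embedding of each layer. He et al. (2025) reach the oracle rate up to logarithms in a Poisson model with $O(n)$ layers, and Xie and Huang (2026) develop inference in the presence of layer-specific degree effects. When connectivity also varies across layers, Park and Arroyo (2026) prove a lower bound that does not improve with their number. Song et al. (2026) remove a second-order bias in two-view subspace estimation, and Shi et al. (2024) separate shared, individual and sparse components. For a single matrix above the spectral threshold, Chen et al. (2021) obtain entrywise bounds when outliers have random locations and signs. We know of no improvement of (2) for model (1).

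Our results go beyond this work in three respects. First, Theorem 1 sharpens the main theorem of CXZZ on its whole range, and extends it to every $m$ and to $|\Psi_s|$ of order $n^2/r$. Second, Theorem 2 gives a polynomial-time estimator that needs no relation among the $H_s$ and no accurate estimate of any single one. Third, Theorem 3 gives matching lower bounds. The table compares the results for views with a common noise-to-signal ratio $\tau$. Its two error rows omit the contribution of $\Theta_s$, and a tilde hides logarithms.

| | CXZZ | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Number of views | $O(r)$ | any | up to $\exp\{(n/r^2)^c\}$ |
| Biased entries per view | $O(n/r^2)$ in total | $O(n/r)$ per row | $\tilde O(n/r)$ per row |
| $\sum_s\sigma_s^{-2}\Vert\hat L_s-L_s\Vert_\infty^2$ | $r^3$ | $r(r+m)$ | $mr\log n/n$ |
| $n^{-2}\Vert\hat C-C\Vert_{\rm F}^2$ | $r^2\tau^2/(nm)$ | – | $r\tau^2/(nm)$ |
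| Noise allowed for $\hat C$ ($r$ fixed) | $\tau=O(1)$ | – | $\tau=\tilde O(n^{3/4}\wedge\sqrt{nm})$ |
| Proved polynomial time | no | no | yes |

The main idea is that $H_sCH_t$ is a square root of $L_sL_t$, and that this square root can be estimated almost without bias. Several ingredients are borrowed. Such square roots are familiar from Bures–Wasserstein geometry (Bhatia et al., 2019). Our estimate combines the Nyström method (Williams and Seeger, 2001), the golfing scheme (Gross, 2011), triangular truncation (Kong and Valiant, 2017), and series evaluated on independent samples (Koltchinskii and Li, 2023). The max-norm contraction for row-sparse errors follows Hsu et al. (2011) and Netrapalli et al. (2014). The lower bound uses the Fourier matching idea of Cai and Jin (2010).

Section 2 specifies the model, Section 3 the estimators, and Section 4 their guarantees. Section 5 discusses limitations. All proofs are in the Appendix.

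## 2 The Multi-view Sparse Low-rank Block Model

### 2.1 Notations

We write $\|A\|$, $\|A\|_{\rm F}$, $\|A\|_\infty$ and $\|A\|_{2,\infty}$ for the spectral norm, Frobenius norm, largest absolute entry and largest row norm. Further, $A[J,J']$ is a submatrix, $A^+$ is the pseudoinverse, and $(A)_r$ is a best rank-$r$ approximation. The map $\mathrm{clip}_\zeta$ projects each entry onto $[-\zeta,\zeta]$. Thresholding at $\zeta$ sets entries of magnitude at most $\zeta$ to zero. Constants $c,c_0,c_1,\dots$ and those in $\lesssim$ depend only on the number $\kappa$ below.

### 2.2 Model Assumptions

**Assumption 1.** $C=UU^\top$, where $U\in\mathbb R^{n\times r}$ has unit rows, at most $K$ of them distinct. The eigenvalues of $U^\top U$ lie in $[n/(\kappa r),\kappa n/r]$. The diagonal entries of $H_s$ lie in $[h_s,\kappa h_s]$ for some $h_s>0$.

**Assumption 2.** The $E_s$ are symmetric. Their entries on and above the diagonal are independent, within and across views, and $\mathbb E e^{tE_s(i,j)}\le e^{t^2\sigma_s^2}$ for all $t$. Each $\Theta_s$ is deterministic and symmetric, with at most $d_s$ nonzero entries per row.

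Thus $C=Z\Omega Z^\top$ for a membership matrix $Z$. Since $\operatorname{tr}C=n$, Assumption 1 follows from Assumptions 1 and 3 of CXZZ. The positions, signs and sizes of the biases are otherwise arbitrary. Put $X_s=H_sU$ and
$$
\tau_s=\frac{\sigma_s}{h_s^2},\qquad \nu_s=\frac{n}{r\tau_s^2},\qquad \nu=\sum_s\nu_s,\qquad \varepsilon_s=\frac{rd_s}{n},\qquad \beta_s=\varepsilon_s\tau_s. \tag{3}
$$
The number $\nu_s$ measures the information in view $s$ about one degree. The eigenvalues of $L_s$ exceed the noise level $\sigma_s\sqrt n$ only when $\nu_s\gtrsim r$, which we call the spectral threshold.

*Identifiability.* With $r$ equal orthogonal groups, changing one degree alters at most $n/r$ entries in any row. Hence $d_s\lesssim n/r$ is necessary. The next lemma shows that this order is also sufficient.

**Lemma 1.** *Let each of $L,L'$ be zero or of the form $HCH$ in Assumption 1, with possibly different $C$ and scale. Put $\Delta=L'-L$ and $\mu=\kappa^3r/n$. Let $\Psi$ have at most $d$ positions in each row and column.*

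*(i) The restriction of $\Delta$ to $\Psi$ satisfies $\|\Delta_\Psi\|_{\rm F}\le2\sqrt{\mu d}\,\|\Delta\|_{\rm F}$.*

*(ii) If $\Delta=S+E$ with $S$ supported on $\Psi$, then $\|\Delta\|_\infty\le3\mu d\|S\|_\infty+2\sqrt\mu\,\|E\|$.*

## 3 Consensus Graph Learning from Many Views

### 3.1 Clipped Least Squares

Let $\ell_0=\log(nm)$. Call $L$ *plausible* for view $s$ if it is as in Lemma 1 and $W_s-L=\Theta+E$, where $\Theta$ is symmetric with at most $n/(12\kappa^3r)$ nonzero entries per row, and
$$
\|E\|\le c_0\sigma_s\sqrt{n+\ell_0},\qquad \|E\|_\infty\le c_0\sigma_s\sqrt{\ell_0}.
$$
Choose a plausible $\tilde L_s$. Set $\zeta_s=c_1\sigma_s\sqrt{r+\ell_0}$ and $Y_s=\tilde L_s+\mathrm{clip}_{\zeta_s}(W_s-\tilde L_s)$, with $c_0$ and then $c_1$ large.

Given weights $\alpha_s>0$, let $(\check L_s)$ minimize $\sum_s\alpha_s\|Y_s-L'_s\|_{\rm F}^2$ over plausible matrices $L_s'=H_s'C'H_s'$ with a common $C'$. Obtain $\check\Theta_s$ by thresholding $W_s-\check L_s$ at $\zeta_s$. Like the estimator of CXZZ, this requires a global optimization.

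### 3.2 A Square-root Identity

Diagonal matrices commute, so $P=\theta X_s^\top X_t=\theta U^\top H_sH_tU$ is symmetric. For small $\theta>0$, its eigenvalues lie in $(0,1]$. We have
$$
X_s^\top(I-\theta^2L_tL_s)=(I-P^2)X_s^\top .
$$
With $\gamma_k=4^{-k}\binom{2k}{k}\le1$, we also have $\sum_{k\ge0}\gamma_k(1-x^2)^k=1/x$ on $(0,1]$. Therefore
$$
H_sCH_t=\theta\sum_{k\ge0}\gamma_k\,L_s(I-\theta^2L_tL_s)^kL_t. \tag{4}
$$
For a probability vector $w$, put $\bar H=\sum_sw_sH_s$. Then
$$
\sum_{s,t}w_sw_tH_sCH_t=\bar HC\bar H .
$$
One normalization, performed after all averaging, now returns $C$. We will replace the factors in (4) by conditionally independent, nearly unbiased, low-rank estimates.

### 3.3 A Polynomial-time Estimator

Divide $W_s$ by $h_s^2$, so that $h_s=1$ and $\sigma_s=\tau_s$. The scale is restored at the end. Set
$$
\ell=\log\{nm(1+\max_s\nu_s)\},\qquad q=\lceil640\kappa^8\ell\rceil,\qquad\theta=r/(\kappa^3n).
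$$

**Step 1: node splitting.** Permute the nodes uniformly at random and cut them into three nearly equal parts. Reserve one part, and let $F$ be the union of the other two. From the reserved part take consecutive disjoint blocks of two kinds:

- $q$ pilot blocks $J_1^*,\dots,J_q^*$;
- chains $\mathcal J_k,\mathcal J_k'$ for $0\le k\le2q+1$, each an ordered list of $q$ blocks.

In $\mathcal J_0$ and $\mathcal J'_{2q+1}$, the $j$th block has $\lfloor n/(30j^2)\rfloor$ nodes. Every other block has $\lfloor n/(30q^2)\rfloor$ nodes. Together they use fewer than $0.3n$ nodes.

**Step 2: a sketching routine.** Given a symmetric $Y$ and a block $J$, put $\lambda=|J|/(512\kappa^5r)$ and find $\mathcal K$ with
$$
0\preceq\mathcal K\preceq I,\qquad\max_i\mathcal K(i,i)\le2\kappa^2/\lambda,\qquad\|(I-\mathcal K)Y[J,J]\|\le3\lambda. \tag{5}
$$
This is a semidefinite program. Take orthonormal eigenvectors of $\mathcal K$ with eigenvalues at least $1/2$, multiply them by $(2\kappa^3|J|/r)^{-1/2}$, and pad them with zeros outside $J$. Call the resulting matrix $\mathrm{Sk}(Y,J)$. If no solution is found, return zero.

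**Step 3: clipping.** If $\tau_s\ge1$, set $\tilde L_s=0$. Otherwise start from $\tilde L_s=0$ and put $\zeta^{(k)}=\kappa^2\max(2^{-k},\tau_s)$. For $k=1,\dots,q$, compute on the remaining nodes
$$
Y=\tilde L_s+\mathrm{clip}_{\zeta^{(k-1)}+\ell\tau_s}(W_s-\tilde L_s),\qquad V=\mathrm{Sk}(Y,J_k^*),\qquad \tilde L_s\leftarrow YV\{(V^\top YV)_r\}^+V^\top Y,
$$
and then discard the nodes of $J_k^*$. In both cases define, outside the pilot blocks,
$$
Y_s=\tilde L_s+\mathrm{clip}_{(\kappa^2+\ell)\tau_s}(W_s-\tilde L_s).
$$

**Step 4: replicates.** For each chain block $J$, compute $V_J=\mathrm{Sk}(\sum_sw_sY_s,J)$. Concatenate these along $\mathcal J_k$ and $\mathcal J_k'$ to get $V_k$ and $V_k'$. Let $T_{s,k}$ and $T_{s,k}'$ be the strictly block lower triangular parts of $V_k^\top Y_sV_k$ and $V_k'^\top Y_sV_k'$. Define
$$
\begin{gathered}
\Phi_{s,k}=Y_s[F,:]V_k,\qquad\Phi'_{s,k}=Y_s[F,:]V'_k,\\
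G_{s,k}=(I+T_{s,k})^{-1}V_k^\top Y_sV_k'(I+T'_{s,k})^{-\top},\qquad
\hat L_{s,k}=\Phi_{s,k}G_{s,k}\Phi_{s,k}'^\top.
\end{gathered} \tag{6}
$$
Each *replicate* $\hat L_{s,k}$ estimates $L_s[F,F]$.

**Step 5: aggregation.** With products ordered from left to right, let
$$
\hat\Gamma_{st}=\theta\sum_{k=0}^q\gamma_k\,\hat L_{s,0}\prod_{j=1}^k\big(I-\theta^2\hat L_{t,2j-1}\hat L_{s,2j}\big)\,\hat L_{t,2q+1},\qquad
\hat\Gamma^z=\sum_{s,t}z_sw_t\hat\Gamma_{st}. \tag{7}
$$
We use $z=w$ and $z=e_s$, the point mass at view $s$. Let $\hat g_i^2$ be $\hat\Gamma^w(i,i)$ projected onto $[1,\kappa^2]$, and set
$$
\hat C(i,j)=\hat\Gamma^w(i,j)/(\hat g_i\hat g_j),\qquad\hat H_s(i,i)=\hat\Gamma^{e_s}(i,i)/\hat g_i,
$$
projected onto $[-1,1]$ and $[1,\kappa]$ respectively.

Run the procedure once for each reserved part. Every pair $i\le j$ lies in $F$ for some run. Use the first such run, and extend $\hat C$ symmetrically. After restoring the scale, put $\hat L_s=\hat H_s\hat C\hat H_s$. Obtain $\hat\Theta_s$ by thresholding $W_s-\hat L_s$ at a large multiple of $\sigma_s\sqrt{\log n}$.

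### 3.4 Tuning Parameters

The first estimator uses $r,\kappa,\sigma_s$ and $K$, where $K=n$ is always allowed. The second uses $r,\kappa,\sigma_s,h_s$ and $w$. Knowing $\sigma_s$ and $h_s$ within constant factors suffices, as it does for the tuning in Theorem 2 of CXZZ. The weights trade off
$$
v(w)=\Big(\sum_sw_s^2/\nu_s\Big)^{1/2}\qquad\text{against}\qquad b(w)=\sum_sw_s\beta_s .
$$
The smallest value of $v$ is $\nu^{-1/2}$, attained at $w_s=\nu_s/\nu$.

## 4 Theory

Assumptions 1 and 2 hold throughout.

### 4.1 Joint Estimation Bounds for Any Number of Views

**Theorem 1.** *Suppose $d_s\le n/(12\kappa^3r)$ for all $s$. Put $\Delta_s=\check L_s-L_s$ and $\mathsf{df}=nm+\min(nr,Kr+n\log K)$. With probability at least $1-n^{-10}$,*
$$
\sum_s\alpha_s\|\Delta_s\|_{\rm F}^2\lesssim\mathsf{df}\cdot\max_s\alpha_s\sigma_s^2+(r+\ell_0)\sum_s\alpha_s\sigma_s^2\varepsilon_s|\Psi_s|. \tag{8}
$$
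*On the same event, every $\check\Theta_s$ is supported in $\Psi_s$, and*
$$
\|\Delta_s\|_\infty^2\lesssim\min\Big\{\frac rn\|\Delta_s\|_{\rm F}^2,\ \sigma_s^2(r+\ell_0)\Big\},\qquad\|\check\Theta_s-\Theta_s\|_\infty^2\lesssim\sigma_s^2(r+\ell_0).
$$

Under the conditions of CXZZ, $\mathsf{df}\lesssim nr$ and $\varepsilon_s\lesssim1/r$. Then (8) implies their Frobenius bound, and improves its leading term when $K\ll n$ and $\log K\ll r$. Their max-norm bound for $L_s$ is improved by a factor $r$. In both of their bounds for $\Theta_s$, $r^3$ becomes $r^2$. No signal strength condition is needed, and recovery is exact when $\sigma_s=0$.

### 4.2 Consensus Graph Estimation at the Oracle Rate

Let $a$ be a sufficiently large absolute constant. Call view $s$ *usable* if
$$
\nu_s\ge\ell^a\sqrt{r^3/n},\qquad\max(\varepsilon_s,\beta_s)\le\ell^{-a}. \tag{9}
$$

**Theorem 2.** *Suppose $n\ge n_0(\kappa)$ and $r^2\ell^a\le n$. Let $w$ be a probability vector on usable views with $rv(w)^2\le\ell^{-a}$. For all $i,j$, all usable $s$ and all $2\le p\le\ell$,*
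$$
\|\hat C(i,j)-C(i,j)\|_{L^p}\lesssim\sqrt p\,v(w)+\ell^ab(w), \tag{10}
$$
$$
h_s^{-1}\|\hat H_s(i,i)-H_s(i,i)\|_{L^p}\lesssim\sqrt p\,\{v(w)+\nu_s^{-1/2}\}+\ell^a\{b(w)+\beta_s\}, \tag{11}
$$
$$
n^{-2}\,\mathbb E\|\hat C-C\|_{\rm F}^2\lesssim v(w)^2+\ell^ab(w)^2/r. \tag{12}
$$

If all views are usable and unbiased, the condition on $w_s=\nu_s/\nu$ reads $\nu\ge r\ell^a$. The rate in (12) is then $r/(n\sum_s\tau_s^{-2})$. It contains no term for the $nm$ unknown degrees.

**Corollary 1.** *Suppose $n\ge n_0(\kappa)$ and $r^2\ell^a\le n$.*

*(a) Let $w$ minimize $\mathcal R(w)=\sqrt{\log n}\,v(w)+\ell^ab(w)$ over probability vectors on usable views, and suppose $rv(w)^2\le\ell^{-a}$. For each usable $s$,*
$$
\|\hat C-C\|_\infty\lesssim\mathcal R(w),\qquad\|\hat L_s-L_s\|_\infty\lesssim\sigma_s\Big(\sqrt{\frac{r\log n}{n}}+\ell^a\frac{rd_s}{n}\Big), \tag{13}
$$
*both in expectation and with probability at least $1-n^{-10}$. With the same probability, $\hat\Theta_s$ is supported in $\Psi_s$ and $\|\hat\Theta_s-\Theta_s\|_\infty\lesssim\sigma_s\sqrt{\log n}$.*

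*(b) If all views are usable, $\nu\ge r\ell^a$ and $w_s=\nu_s/\nu$, then*
$$
\mathbb E\sum_s\sigma_s^{-2}\|\hat L_s-L_s\|_{\rm F}^2\lesssim n(r+m)+\ell^{2a}r\sum_sd_s^2. \tag{14}
$$

**Remark 1.** Up to logarithms, the threshold in (9) lies a factor $\sqrt{n/r}$ below the spectral threshold. If $r^3\ell^{2a}\le n$, an unusable view with $\varepsilon_s\le\ell^{-a}$ has $\nu_s<1$ or $\ell^a\beta_s>1$. Then $\hat L_s=0$ already satisfies (13), so that bound holds for views of every strength.

**Remark 2.** Let $n_{\min}$ be the smallest group size and $\delta_\Omega$ the smallest distance between rows of $\Omega$. Rows of $C$ from different groups are at least $\sqrt{n_{\min}}\,\delta_\Omega$ apart. If this exceeds $4\sqrt n\|\hat C-C\|_\infty$, single linkage on the rows of $\hat C$ recovers the groups exactly. Block averaging then estimates $\Omega$ entrywise within $\|\hat C-C\|_\infty$.

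### 4.3 Minimax Lower Bounds

Fix $h_s,\sigma_s,d_s$, and let the noise be $N(0,\sigma_s^2)$. Infima below range over all estimators, and suprema over all parameters allowed by Assumptions 1 and 2.

**Theorem 3.** *Let $\kappa\ge2$, $2\le r\le\sqrt n$, and let $n$ be large.*

*(a) Suppose $K>r$, and each $d_s$ is zero or lies in $[c_2\ell,n/r]$ for a large constant $c_2$. Then*
$$
\inf\sup\mathbb E\|\hat C-C\|_\infty\gtrsim1\wedge\min_w\big\{\sqrt{\log n}\,v(w)+\ell^{-1/2}b(w)\big\}, \tag{15}
$$
$$
\inf\sup\mathbb E\|\hat L_s-L_s\|_\infty\gtrsim h_s^2\wedge\sigma_s\Big(\sqrt{\frac{r\log n}{n}}+\ell^{-1/2}\frac{rd_s}{n}\Big). \tag{16}
$$

*(b) Suppose $K\ge n/2+r$. Then, even without biases,*
$$
\inf\sup\frac{\mathbb E\|\hat C-C\|_{\rm F}^2}{n^2}\gtrsim\frac1{\nu\vee r},\qquad
\inf\sup\mathbb E\sum_s\frac{\|\hat L_s-L_s\|_{\rm F}^2}{\sigma_s^2}\gtrsim n(r\wedge\nu)+n\sum_s(1\wedge\nu_s).
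$$
*The bounds for $C$ hold when all $H_s$ are known. Bound (16) holds when $C$ is known.*

When all views are usable, (13) thus matches (15) and (16) down from the trivial error levels $1$ and $h_s^2$, apart from logarithms in the bias term. The two kinds of heterogeneity have different effects. Unknown degrees leave the rate for $C$ unchanged, whereas sparse biases impose an error that further views of the same quality do not average away.

## 5 Discussion

Extra structure on the degrees is not needed to benefit from $m\gg r$ views. Our guarantees concern new estimators and do not settle the convergence of the algorithm of CXZZ. The exponent $a$ and the constants are not optimized, so Theorem 2 is a statement about rates, and we make no claim about performance at moderate $n$. We have not shown that the signal threshold in (9) is necessary. Also open are the exact logarithmic factor in the bias term, and efficient estimation for $r\gg\sqrt n$, where only Theorem 1 applies.

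## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\Pi,\Pi'$ project onto the column spaces of $L,L'$. If $L=XX^\top$ with $X=HU$ having rows $x_i$, then $\Pi(i,i)=x_i^\top(X^\top X)^{-1}x_i\le\mu$. So the rows of $\Pi$ and $\Pi'$ have norm at most $\sqrt\mu$, and their entries are at most $\mu$ in magnitude. Since $(I-\Pi)\Delta(I-\Pi')=0$,
$$
\Delta=\mathcal P(\Delta),\qquad\text{where }\mathcal P(A)=\Pi A+(I-\Pi)A\Pi'.
$$
The $(i,j)$ entries of the two summands of $\mathcal P(A)$ are bounded by $\sqrt\mu\|Ae_j\|$ and $\sqrt\mu\|e_i^\top(I-\Pi)A\|$. Summing squares over $\Psi$ proves (i). The same bounds give $\|\mathcal P(E)\|_\infty\le2\sqrt\mu\|E\|$.

Each of $\Pi S$, $S\Pi'$ and $\Pi S\Pi'$ has entries at most $\mu d\|S\|_\infty$, the last because $\|S\|\le d\|S\|_\infty$. This proves (ii). ∎

**Proof of Theorem 1.** By standard sub-Gaussian bounds, every $L_s$ is plausible with remainder $E_s$, with probability at least $1-n^{-11}$. Work on this event.

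*Max-norm bounds.* If $L'$ is also plausible, then $L'-L_s=S+E$. Here $S$ has at most $1/(6\mu)$ nonzero entries per row and column, and $E$ obeys twice the bounds of Section 3.1. Lemma 1(ii) gives
$$
\|L'-L_s\|_\infty\le\tfrac12\big(\|L'-L_s\|_\infty+\|E\|_\infty\big)+2\sqrt\mu\|E\|.
$$
Hence $\|L'-L_s\|_\infty+\|E_s\|_\infty\le\zeta_s$ for large $c_1$. Taking $L'=\check L_s$ proves the claims on $\check\Theta_s$ and gives $\|\Delta_s\|_\infty\le\zeta_s$. Lemma 1(i) for a single position gives $\|\Delta_s\|_\infty^2\le4\mu\|\Delta_s\|_{\rm F}^2$.

*Basic inequality.* Taking $L'=\tilde L_s$ shows that $Y_s=L_s+E_s+S_s$, with $S_s$ supported on $\Psi_s$ and $\|S_s\|_\infty\le2\zeta_s$. Put $R^2=\sum_s\alpha_s\|\Delta_s\|_{\rm F}^2$. Optimality, Lemma 1(i) and Cauchy–Schwarz yield
$$
R^2\le2\sum_s\alpha_s\langle E_s,\Delta_s\rangle+8R\Big(\sum_s\alpha_s\zeta_s^2\mu d_s|\Psi_s|\Big)^{1/2}. \tag{A.1}
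$$

*Noise term.* Write $\check L_s=H_s'C'H_s'$, so that
$$
\Delta_s=H'_s(C'-C)H'_s+\big[(H'_s-H_s)CH'_s+H_sC(H'_s-H_s)\big].
$$
Let $\lambda_s=\|H_s\|\vee\|H_s'\|$. The diagonal of $\Delta_s$ is $H_s'^2-H_s^2$, and $H_s+H_s'\succeq\lambda_sI/\kappa$. Lemma 1(i), applied to the diagonal, gives
$$
\lambda_s\|H'_s-H_s\|_{\rm F}\lesssim\sqrt{r/n}\,\|\Delta_s\|_{\rm F}.
$$
Since $\|C\|_{2,\infty}^2\le\kappa n/r$, the bracket has Frobenius norm $\lesssim\|\Delta_s\|_{\rm F}$. By the triangle inequality and the conditioning of $H_s'$, also $\|H_s'\|^2\|C'-C\|_{\rm F}\lesssim\|\Delta_s\|_{\rm F}$.

Consequently $(\sqrt{\alpha_s}\Delta_s/R)_s$ is a bounded multiple of a tuple
$$
\Big(t_sG_sAG_s+\sqrt{r/n}\,(D_sCG'_s+G''_sCD_s)\Big)_s .
$$
Here $\sum t_s^2\le1$, the $D_s$ are diagonal with $\sum\|D_s\|_{\rm F}^2\le1$, and $G_s,G_s',G_s''$ are diagonal with entries in $[0,1]$. The matrix $A$ is symmetric, with unit Frobenius norm and rank at most $2r$. Its columns lie in the span of $Z$ and one of at most $K^n$ membership matrices $Z'$.

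The tuple is $O(1)$-Lipschitz in these parameters, using the max norm for the $G$'s and Euclidean norms for the rest. Unit-norm $k\times k$ matrices of rank at most $2r$ have an $\epsilon$-net of size $(9/\epsilon)^{2r(2k+1)}$ (Candès and Plan, 2011, Lemma 3.1). Apply this with $k=n$, or with $k\le2K$ for each $Z'$. The set of tuples then has metric entropy $\lesssim\mathsf{df}\log(e/\epsilon)$.

Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) now shows that the first term of (A.1) is $\lesssim R(\mathsf{df}\max_s\alpha_s\sigma_s^2)^{1/2}$, with probability at least $1-n^{-11}$. This proves (8). ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

It suffices to analyze one run, with $h_s=1$ and all views usable. Then $e^{-\ell}\le\tau_s\le n$ and $v(w)^2\ge1/\nu\ge e^{-\ell}$.

Write $x\lessapprox y$ if $x\le\ell^cy$ for an absolute $c$ that does not depend on $a$. Since $n\ge n_0(\kappa)$, this absorbs constants and fixed powers of $q$. Every block has $n\lessapprox|J|$. Finitely many such exponents occur, and $a$ is chosen last to dominate them. Put
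$$
\rho=1-(64\kappa^8)^{-1},\qquad\bar\beta_s=\beta_s+e^{-5\ell},\qquad|A|_p=(\mathbb E\|A\|^p)^{1/p},
$$
and note that $\rho^q\le e^{-10\ell}$.

Suppose $N$ has centered $O(\tau)$-sub-Gaussian entries, independent up to symmetry. For fixed $A,A'$, a net argument on their column spaces gives
$$
|A^\top NA'|_p\lesssim\tau\|A\|\|A'\|\sqrt{\operatorname{rank}A+\operatorname{rank}A'+p}. \tag{B.1}
$$
With $p=\ell^4$, Markov's inequality turns this into a bound that fails with probability at most $e^{-\ell^4}$. Sections B.1 and B.2 use $e^{O(\ell)}$ events of this size. All their conclusions therefore hold outside an event of probability $e^{-\ell^2}$.

### B.1 Sketches

Let $J$ be a block or $F$. The matrix Chernoff inequality for sampling without replacement (Tropp, 2011, Theorem 2.2) gives
$$
\frac{|J|}{2\kappa r}I\preceq U[J,:]^\top U[J,:]\preceq\frac{2\kappa|J|}{r}I, \tag{B.2}
$$
except with probability $2re^{-|J|/(8\kappa r)}\le e^{-\ell^4}$.

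**Lemma B.1.** *Suppose (B.2) holds and $\|(Y-\sum_sz_sL_s)[J,J]\|\le\lambda$ for a probability vector $z$. Then (5) is feasible. The matrix $V=\mathrm{Sk}(Y,J)$ has $O(r)$ columns, $\|V\|^2\le r/|J|$ and $\|V\|_{2,\infty}\lesssim r/|J|$. For every $s$, $M=X_s^\top V$ satisfies $(1-\rho)I\preceq MM^\top\preceq I$.*

*Proof.* Restrict all matrices to $J$, and put $\bar L=\sum z_sL_s$ and $\bar X=\sum z_sX_s$. The projector onto the eigenvalues of $\bar L$ above $\lambda$ is $\preceq\bar L/\lambda$. It satisfies (5) with the smaller bounds $\kappa^2/\lambda$ and $2\lambda$. Shrinking it slightly toward $I/2$ shows that the feasible set contains a ball of inverse polynomial radius. So the ellipsoid method finds a solution in polynomial time.

For any solution $\mathcal K$, let $\Pi$ project onto the retained eigenvectors. Then $\Pi\preceq2\mathcal K$, so $\Pi(i,i)\lesssim r/|J|$. This gives the claims on the size and norms of $V$.

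Next, $I-\Pi\preceq4(I-\mathcal K)^2$, and $\bar X\bar X^\top\preceq\bar L$ by convexity. Hence
$$
\|(I-\Pi)\bar X\|^2\le4\|(I-\mathcal K)\bar L(I-\mathcal K)\|\le16\lambda.
$$
By (B.2), $X_s^\top\bar X\succeq|J|I/(2\kappa r)$, while $\|X_s\|^2$ and $\|\bar X\|^2$ are at most $2\kappa^3|J|/r$. The least singular value of $X_s^\top\Pi\bar X$ is therefore at least $|J|/(4\kappa r)$. Dividing by $\|\bar X\|$ and applying the scaling of $V$ gives $MM^\top\succeq I/(64\kappa^8)$. The upper bound follows from the bound on $\|X_s\|$. ∎

### B.2 Clipping

**Lemma B.2.** *Given the permutation and all entries touching a pilot block, $Y_s=L_s+B_s+N_s$. Here $B_s$ is fixed and symmetric, with absolute row sums $\lessapprox\bar\beta_sn/r$. The entries of the $N_s$ are centered, $O(\tau_s)$-sub-Gaussian, and independent up to symmetry.*

*Proof.* Drop the index $s$. Suppose a fixed $\tilde L$ satisfies $\|\tilde L-L\|_\infty\le\zeta$ with $\zeta\ge\tau$, and let $Y=\tilde L+\mathrm{clip}_{\zeta+\ell\tau}(W-\tilde L)$. Each entry of $Y$ is a 1-Lipschitz function of one noise entry. By symmetrization, $N=Y-\mathbb EY$ is as claimed.

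Let $B=\mathbb EY-L$. On $\Psi$, its entries are at most $2\zeta+\ell\tau$ in magnitude. Elsewhere they are at most $\mathbb E(|E(i,j)|-\ell\tau)_+\lesssim\tau e^{-\ell^2/4}$. Thus
$$
\|B\|\le\max_i\sum_j|B(i,j)|\lessapprox(d+e^{-10\ell})\zeta. \tag{B.3}
$$
It remains to show that the final $\tilde L$ has error at most $\kappa^2\tau$. For $\tau\ge1$, this holds because $\|L\|_\infty\le\kappa^2$.

For $\tau<1$, we show by induction that the error after round $k$ is at most $\zeta^{(k)}$. Earlier rounds use only entries touching discarded nodes, so the decomposition above applies in round $k$ with $\zeta=\zeta^{(k-1)}\le\kappa^2$. Put $J=J_k^*$ and
$$
\delta=\tau r/\sqrt n+(\varepsilon+e^{-10\ell})\zeta\lesssim\ell^{-a/2}\zeta.
$$
By (B.1) and (B.3), $\|(Y-L)[J,J]\|\lessapprox\delta n/r$. So Lemma B.1 applies, and $\|V^\top YV-M^\top M\|\lessapprox\delta$.

For $i\notin J$, the sketch $V$ is independent of $N[J,i]$. Using (B.1), (B.3) and $\|V\|_{2,\infty}\lessapprox r/n$, we get $\|V^\top Ye_i-M^\top x_i\|\lessapprox\delta$, where $x_i$ is the $i$th row of $X$.

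Matrices of equal rank satisfy $\|A^+-A'^+\|\le3\|A^+\|\|A'^+\|\|A-A'\|$ (Wedin, 1973). Hence
$$
\|\{(V^\top YV)_r\}^+-(M^\top M)^+\|\lessapprox\delta .
$$
Since $M(M^\top M)^+M^\top=I$, the new entrywise error is $\lessapprox\delta$. For large $a$ it is at most $\zeta/2\le\zeta^{(k)}$. Finally, $\zeta^{(q)}=\kappa^2\tau$. ∎

For each chain block $J$, Lemma B.2 and (B.1) give
$$
\Big\|\sum_sw_s(Y_s-L_s)[J,J]\Big\|\lessapprox\frac nr\big\{\sqrt r\,v(w)+\max_s\bar\beta_s\big\}\lesssim\frac nr\ell^{-a/2}.
$$
So Lemma B.1 applies to every $V_J$. From now on we also condition on the entries inside each $J\times J$. The $V_k,V_k'$ are then fixed. Each has $\lessapprox r$ columns, norm $\lessapprox\sqrt{r/n}$ and row norms $\lessapprox r/n$. The noise entries appearing in (6) remain independent and centered.

### B.3 The Noiseless Estimator

Fix $s,t$. Even replicates use view $s$ and odd replicates use view $t$, so we drop the view index. A superscript $\circ$ means that $Y$ is replaced by $L$, with the sketches unchanged.

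For one chain, write $M=X^\top V=[M^{(1)},\dots,M^{(q)}]$ and
$$
\mathcal E_0=I,\qquad\mathcal E_j=(I-M^{(j)}M^{(j)\top})\mathcal E_{j-1},\qquad D=(I+T^\circ)^{-1}M^\top.
$$
Lemma B.1 gives $\|\mathcal E_j\|\le\rho^j$. Forward substitution shows that the $j$th block row of $D$ is $M^{(j)\top}\mathcal E_{j-1}$, and hence $MD=I-\mathcal E_q$. Indexing these matrices by their chains, we obtain
$$
G_k^\circ=D_kD_k'^\top,\qquad\hat L_k^\circ=X[F,:]\,\Sigma_k\,X[F,:]^\top,\qquad\Sigma_k=M_kD_k(M'_kD'_k)^\top,
$$
with $\|\Sigma_k-I\|\le3\rho^q$. The block sizes in the two outer chains give a bound without logarithms:
$$
\|V_0D_0\|^2+\|V'_{2q+1}D'_{2q+1}\|^2\lesssim\frac rn\sum_{j\ge1}j^2\rho^{2j-2}\lesssim\frac rn. \tag{B.4}
$$

Factor (7) as $\hat\Gamma_{st}=\Phi_0\,\mathcal G_{st}\,\Phi_{2q+1}'^\top$. By (B.2), the symmetric matrix $P=\theta X_s[F,:]^\top X_t[F,:]$ has eigenvalues in $[1/(4\kappa^4),1]$. The calculation behind (4) gives $\mathcal G^\circ_{st}=D_0\,\Xi\,D_{2q+1}'^\top$, where
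$$
\Xi=(M'_0D'_0)^\top\sum_{k=0}^q\gamma_k\prod_{j=1}^k(I-P\Sigma_{2j-1}P\Sigma_{2j})\,P\,M_{2q+1}D_{2q+1}.
$$
Each factor in the product is within $O(\rho^q)$ of $I-P^2$ and has norm at most $\rho$. Telescoping the products and bounding the tail of the series gives
$$
\|\Xi-I\|\lesssim q^2\rho^q\le e^{-9\ell}. \tag{B.5}
$$

### B.4 Stability

Let $\mathcal G^{10}_{st}$, $\mathcal G^{01}_{st}$ and $\mathcal G^{00}_{st}$ be $\mathcal G_{st}$ with $N$ set to zero in the odd replicates, the even replicates, and all replicates, respectively. Put
$$
\eta_s=\frac{r}{\sqrt{n\nu_s}},\qquad\omega_{st}=\sqrt{\frac{r^3}{n\nu_s\nu_t}}.
$$
By (9), $\omega_{st}\le\ell^{-a}$ and $\eta_s^2\le\omega_{ss}$.

**Lemma B.3.** *For $2\le p\le\ell$, we have $\|\mathcal G_{st}^\circ\|\lessapprox1$, $\|\mathcal G^{00}_{st}-\mathcal G^\circ_{st}\|\lessapprox\bar\beta_s+\bar\beta_t$, and*
$$
|\mathcal G^{10}_{st}-\mathcal G^{00}_{st}|_p\lessapprox\eta_s,\qquad|\mathcal G^{01}_{st}-\mathcal G^{00}_{st}|_p\lessapprox\eta_t,\qquad|\mathcal G_{st}-\mathcal G^{01}_{st}|_p\lessapprox\eta_s+\omega_{st}.
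$$

*Proof.* In a weak view, $\Phi_k$ is dominated by noise. We therefore express $\mathcal G_{st}$ through the following small matrices, called the *inputs*:
$$
T_k,\quad T_k',\quad V_k^\top YV_k',\quad Q_{kk'}=\theta\Phi_k'^\top\Phi_{k'}\quad(k<k'\text{ of opposite parity}).
$$

*Representation.* Let $g$ be strictly block upper triangular with blocks $\mathsf B_j\mathsf A_{j'}$. Expanding both sides over increasing paths shows that
$$
[(I+g)^{-1}]_{jj'}=-\mathsf B_j\prod_{j<i<j'}(I-\mathsf A_i\mathsf B_i)\,\mathsf A_{j'}\qquad(j<j'). \tag{B.6}
$$
Take $\mathsf B_j=\Phi_{2j}'^\top$ for $0\le j\le q$. Take $\mathsf A_j=\theta\Phi_{2j-1}G_{2j-1}Q_{2j-1,2j}G_{2j}$ for $1\le j\le q$, and $\mathsf A_{q+1}=\theta\Phi_{2q+1}$. Then $\mathsf A_j\mathsf B_j=\theta^2\hat L_{2j-1}\hat L_{2j}$. Let $g^{(k)}$ be $g$ restricted to the indices $0,\dots,k,q+1$. Then
$$
\mathcal G_{st}=-\sum_{k=0}^q\gamma_k\,G_0\,[(I+g^{(k)})^{-1}]_{0,q+1}\,G_{2q+1}.
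$$
Each block of $g^{(k)}$ is a product of at most four matrices $Q$ and $G$.

At the point $\circ$, all inputs and all inverses involved have norm $\lessapprox1$. For $(I+T^\circ)^{-1}$, use the transpose of (B.6) and $\|I-M^{(j)}M^{(j)\top}\|\le1$. For $(I+g^{(k)\circ})^{-1}$, use (B.6) and move $X_s[F,:]^\top$ through the product. This turns its factors into the contractions $I-P\Sigma_{2i-1}P\Sigma_{2i}$.

*Changes in the inputs.* Adding $B_s$ and $B_t$ changes each input by $\lessapprox\bar\beta_s+\bar\beta_t$, by Lemma B.2.

Now add $N_s$ to the even replicates, and measure changes in $|\cdot|_{\ell^4}$. By (B.1), the inputs other than $Q$ change by $\lessapprox\tau_sr^{3/2}/n=\eta_s$. Up to transposition, $Q$ changes by $\theta V^\top N_s[:,F]\Phi$, where $\Phi$ belongs to an odd replicate. This $\Phi$ is independent of the added noise, even if $s=t$, and has rank $\lessapprox r$. Its norm is $\lessapprox\sqrt{n/r}$ without $N_t$, and $\lessapprox\sqrt{n/r}+\tau_t\sqrt r$ with it. Applying (B.1) conditionally, the change is $\lessapprox\eta_s$ in the first case. In the second it is
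$$
\lessapprox\eta_s+\tau_s\tau_tr^{5/2}n^{-3/2}=\eta_s+\omega_{st}.
$$
Adding $N_t$ is symmetric. In particular, the inputs of every version are within $\lessapprox\ell^{-a/2}$ of the point $\circ$.

*Propagation.* Let $T,\tilde T,T^\circ$ be strictly block triangular of the same shape, with at most $q+2$ block rows. Suppose $\|(I+T^\circ)^{-1}\|\le\Lambda$, and $T,\tilde T$ are within $1/(2\Lambda)$ of $T^\circ$ in $|\cdot|_{3p(q+2)}$. The matrix $(I+T^\circ)^{-1}(T-T^\circ)$ is strictly block triangular, so its Neumann series has at most $q+2$ terms. Hence $|(I+T)^{-1}|_{3p}\le2\Lambda$, and likewise for $\tilde T$. The resolvent identity and Hölder's inequality give
$$
|(I+T)^{-1}-(I+\tilde T)^{-1}|_p\le4\Lambda^2|T-\tilde T|_{3p}.
$$
Apply this first to $T_k,T_k'$ and then to $g^{(k)}$. In both cases $\Lambda\lessapprox1$, so the closeness condition holds for large $a$. The remaining operations are products of boundedly many factors, and sums or block assemblies of $\lessapprox1$ terms. The highest moment needed has order $O(pq^2)\le\ell^4$. Thus two versions of $\mathcal G_{st}$ differ in $|\cdot|_p$ by $\lessapprox$ the largest difference of their inputs in $|\cdot|_{\ell^4}$. ∎

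### B.5 Averaging over Views

Expand the triangular inverses in (6). Every monomial of a replicate follows a monotone path in each of its two chains, so it uses each pair of blocks at most once. Different replicates use different chains, and each occurs at most once in any term of (7). Therefore $\hat\Gamma_{st}$ and $\mathcal G_{st}$ are multilinear in the independent noise entries, also when $s=t$. *Integrating out the noise of a view is the same as setting it to zero.*

**Mean.** We have $\mathbb E\hat\Gamma_{st}=(\mathbb E\Phi_0)\,\mathcal G^{00}_{st}\,(\mathbb E\Phi'_{2q+1})^\top$. The matrix $\Phi_0^\circ$ has norm $\lessapprox\sqrt{n/r}$ and row norms $\lessapprox1$. By Lemma B.2, $\mathbb E\Phi_0-\Phi_0^\circ=B_s[F,:]V_0$ obeys the same bounds multiplied by $\bar\beta_s$. The right factor is analogous.

By (B.5), $\hat\Gamma_{st}^\circ=X_s[F,:]\{I+O(e^{-9\ell})\}X_t[F,:]^\top$. Lemma B.3 now shows that $\mathbb E\hat\Gamma_{st}-(H_sCH_t)[F,F]$ has entries $\lessapprox\bar\beta_s+\bar\beta_t$ and norm $\lessapprox(\bar\beta_s+\bar\beta_t)n/r$. Its rank is $\lessapprox r$. For a probability vector $z$, put $\Gamma^z=\{(\sum_sz_sH_s)C\bar H\}[F,F]$. Summing over $s,t$ gives
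$$
\|\mathbb E\hat\Gamma^z-\Gamma^z\|_\infty+\frac{\sqrt r}{n}\|\mathbb E\hat\Gamma^z-\Gamma^z\|_{\rm F}\lessapprox b(z)+b(w)+e^{-5\ell}. \tag{B.7}
$$

**Fluctuation.** We claim that, for $i,j\in F$,
$$
\|\hat\Gamma^z(i,j)-\mathbb E\hat\Gamma^z(i,j)\|_{L^p}\lesssim\sqrt p\,\{v(z)+v(w)\}. \tag{B.8}
$$
Split $V_0^\top Y_se_i=y_s+\xi_s$ and $V_{2q+1}'^\top Y_te_j=y_t'+\xi_t'$ into mean and noise. The families $(\xi_s)$, $(\xi_t')$ and $(\mathcal G_{st})$ use disjoint entries, even when $i=j$, so they are independent. Write $\hat\Gamma^z(i,j)=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$
\mathrm I=\sum_sz_s\xi_s^\top\chi_s,\qquad\mathrm{II}=\sum_{s,t}z_sw_t\,y_s^\top\mathcal G_{st}\xi'_t,\qquad\mathrm{III}=\sum_{s,t}z_sw_tf_{st},
$$
with $\chi_s=\sum_tw_t\mathcal G_{st}(y_t'+\xi_t')$ and $f_{st}=y_s^\top\mathcal G_{st}y_t'$.

Given the $\chi_s$, term I is sub-Gaussian with variance proxy $\lesssim\sum_sz_s^2\tau_s^2\|V_0\chi_s\|^2$. We bound $V_0\chi_s$ in three parts.

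1. Its value at $\circ$ has norm $\lesssim\sqrt{r/n}$, by (B.4) and (B.5).
2. Replacing $\mathcal G_{st}^\circ y_t'^\circ$ by $\mathcal G_{st}y_t'$ adds $\lessapprox\ell^{-a/2}\sqrt{r/n}$ in $|\cdot|_p$, by Lemma B.3.
3. The vector $\sum_tw_t\mathcal G_{st}\xi_t'$ has $\lessapprox r$ coordinates. Each is conditionally sub-Gaussian and has $L^p$ norm $\lessapprox v(w)$. It therefore adds $\lessapprox\sqrt r\,v(w)\sqrt{r/n}\le\ell^{-a/2}\sqrt{r/n}$.

Hence $|V_0\chi_s|_p\lesssim\sqrt{r/n}$. Minkowski's inequality and $\tau_s^2r/n=1/\nu_s$ give $\|\mathrm I\|_{L^p}\lesssim\sqrt p\,v(z)$. The same argument without the third part gives $\|\mathrm{II}\|_{L^p}\lesssim\sqrt p\,v(w)$. Both terms are centered.

For III and $s\ne t$, multilinearity identifies the Hoeffding decomposition
$$
f_{st}-f_{st}^{00}=(f_{st}^{10}-f_{st}^{00})+(f_{st}^{01}-f_{st}^{00})+\phi_{st}.
$$
The first two terms are centered and depend only on view $s$ and view $t$, respectively. The remainder has conditional mean zero given either view. By Lemma B.3, their $L^p$ norms are $\lessapprox\eta_s$, $\eta_t$ and $\eta_s+\omega_{st}$. The diagonal terms $f_{ss}-f_{ss}^{00}$ are independent and centered, with norms $\lessapprox\eta_s+\omega_{ss}$.

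For martingale differences $\delta_k$, Burkholder's inequality gives $\|\sum\delta_k\|_{L^p}\le p(\sum\|\delta_k\|_{L^p}^2)^{1/2}$. Apply it once to each first-order sum and to the diagonal sum. For $\sum_{s<t}z_sw_t\phi_{st}$, apply it in $t$, and then in $s$ conditionally on view $t$. Treat $s>t$ symmetrically. This yields
$$
\begin{aligned}
\|\mathrm{III}-\mathbb E\,\mathrm{III}\|_{L^p}^2&\lessapprox\sum_s(z_s^2+w_s^2)\eta_s^2+\sum_{s,t}z_s^2w_t^2\omega_{st}^2\\
&=\frac{r^2}{n}\big\{v(z)^2+v(w)^2+rv(w)^2v(z)^2\big\}.
\end{aligned}
$$
Since $r^2/n\le\ell^{-a}$ and $rv(w)^2\le1$, claim (B.8) follows.

### B.6 Conclusion

Let $R=\hat\Gamma^w-\Gamma^w$. Since $\Gamma^w(i,i)=\bar H(i,i)^2\in[1,\kappa^2]$, Step 5 gives
$$
|\hat C(i,j)-C(i,j)|\lesssim|R(i,j)|+|C(i,j)|\big(|R(i,i)|+|R(j,j)|\big),
$$
$$
|\hat H_s(i,i)-H_s(i,i)|\lesssim|(\hat\Gamma^{e_s}-\Gamma^{e_s})(i,i)|+|R(i,i)|.
$$
Now (B.7), (B.8) and $\|C\|_{2,\infty}^2\le\kappa n/r$ prove (10)–(12) conditionally. The term $e^{-5\ell}$ is absorbed by $v(w)$. The estimates are bounded, so the exceptional event contributes $O(e^{-\ell^2/p})=O(v(w))$ in $L^p$. This proves Theorem 2. ∎

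**Proof of Corollary 1.** Let $\delta_{s,i}=|\hat H_s(i,i)-H_s(i,i)|/h_s$. Then
$$
|\hat L_s(i,j)-L_s(i,j)|\lesssim h_s^2\big\{|\hat C(i,j)-C(i,j)|+|C(i,j)|(\delta_{s,i}+\delta_{s,j})\big\}.
$$
For (a), take $p=\log n$. A maximum over $n^2$ entries then costs only a factor $e^2$ in $L^p$. Use $\mathcal R(w)\le\mathcal R(e_s)$, and note that $h_s^2\mathcal R(e_s)$ is the second bound in (13). Markov's inequality gives the probability statement. Since $\ell^a\varepsilon_s\le1$, we also get $\|\hat L_s-L_s\|_\infty+\|E_s\|_\infty\lesssim\sigma_s\sqrt{\log n}$ with the stated probability. This proves the claims on $\hat\Theta_s$.

For (b), the display, (11) and (12) give
$$
\sigma_s^{-2}\mathbb E\|\hat L_s-L_s\|_{\rm F}^2\lesssim nr\nu_s/\nu+n+\ell^{2a}n\nu_s\{b(w)^2+\beta_s^2\}.
$$
Sum over $s$, using $\nu b(w)^2\le\sum_s\nu_s\beta_s^2$ and $n\nu_s\beta_s^2=rd_s^2$. ∎

## Appendix C. Proof of Theorem 3

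The next lemma shows that rare biases can conceal a small shift.

**Lemma C.1.** *Let $0\le\pi\le1$ and $|t|\le c_3\pi/\sqrt\ell$, with $c_3$ small. There are laws $\mu_0,\mu_1$, each with mass at least $1-\pi$ at zero, such that $\mu_0*N(0,1)$ and $\mu_1*N(t,1)$ are within $e^{-5\ell}$ in total variation.*

*Proof.* Take a real Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$. Put $\lambda=5\sqrt\ell$ and $\psi_\lambda(x)=\lambda\psi(\lambda x)$. Let $\varphi$ be the standard normal density and $g=\varphi-\varphi*\psi_\lambda$. The transform $\hat g$ vanishes on $[-\lambda,\lambda]$, so
$$
\|g\|_{L^1}\lesssim\|\hat g\|_{L^2}+\|\hat g'\|_{L^2}\lesssim e^{-\lambda^2/4}.
$$
The function $f=\psi_\lambda(\cdot-t)-\psi_\lambda$ integrates to zero. Its positive and negative parts have the same mass $z\le|t|\lambda\|\psi'\|_{L^1}\le\pi$. Let $\mu_0=(\delta_0+f_+)/(1+z)$, and let $\mu_1$ be $(\delta_t+f_-)/(1+z)$ translated by $-t$. The two convolutions differ by $\{g(\cdot-t)-g\}/(1+z)$. ∎

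In the *base model*, the nodes form nearly equal groups $\mathcal V_1,\dots,\mathcal V_r$. The rows of $U$ in $\mathcal V_k$ equal $e_k$, and $H_s=h_sI$.

**Proof of (a).** Fix $0<\delta\le1/2$. For $i\in\mathcal V_1$, hypothesis $i$ replaces row $i$ of $U$ by $\sqrt{1-\delta^2}\,e_1+\delta e_2$. These models satisfy Assumption 1, and their matrices $C$ are $\delta$-separated in max norm.

In view $s$, a hypothesis shifts at most $4n/r$ entries up to symmetry, each by at most $3\delta h_s^2$. All shifted entries lie in $\mathcal V_1\times(\mathcal V_1\cup\mathcal V_2)$. An entry receives the same shift under every hypothesis that affects it.

For an entry with shift $\sigma_sx$, put $\pi_s=\varepsilon_s/10$ and $t=\mathrm{clip}_{c_3\pi_s/\sqrt\ell}(x)$. Draw its bias, in units of $\sigma_s$, from $\mu_1$ if the hypothesis affects it and from $\mu_0$ otherwise. Draw independently across entries and views. Each row contains at most $0.4d_s$ biases in expectation. By Chernoff's bound and the condition on $d_s$, all sparsity constraints hold with probability $1-o(1)$.

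By Lemma C.1, we may replace every affected law $\mu_1*N(x,1)$ by $\mu_0*N(x-t,1)$, at a total cost of $o(1)$ in total variation. By data processing, the latter has Kullback–Leibler divergence at most $(x-t)^2/2$ from $\mu_0*N(0,1)$. Each modified hypothesis therefore has divergence at most
$$
18\sum_s\nu_s(\delta-\beta'_s)_+^2,\qquad\beta_s'=\frac{c_3\beta_s}{30\sqrt\ell},
$$
from one common law.

Let $\delta_*$ solve $\sum_s\nu_s(\delta_*-\beta_s')_+^2=\Lambda$, where $\Lambda=(\log n)/180$, and take $\delta=\delta_*\wedge\frac12$. There are at least $\sqrt n-1$ hypotheses, so Fano's inequality bounds the risk below by a multiple of $\delta$.

To identify $\delta_*$, put $w_s=\nu_s(\delta_*-\beta_s')_+/S$, where $S$ normalizes the sum. Then $v(w)=\sqrt\Lambda/S$, and
$$
\delta_*=\frac\Lambda S+\sum_sw_s\beta_s'=\sqrt\Lambda\,v(w)+\frac{c_3\,b(w)}{30\sqrt\ell}.
$$
This proves (15).

For (16), let hypothesis $i$ instead multiply $H_s(i,i)$ by $1+\delta$, in view $s$ alone. The stated properties of the shifts still hold, and the matrices $L_s$ are $2\delta h_s^2$-separated. The same argument applies with $w=e_s$.

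**Proof of (b).** Set $\Theta_s=0$ and $r'=\lceil r/2\rceil$. For each node $i$ in the $\lfloor r/2\rfloor$ smallest groups, replace its row $e_{k(i)}$ by
$$
\sqrt{1-\delta^2}\,e_{k(i)}+\frac{\delta}{\sqrt{r'}}\sum_k\epsilon_{ik}e_k .
$$
Here $k$ runs over the other $r'$ groups, the $\epsilon_{ik}$ are independent uniform signs, and $\delta^2=c(1\wedge r/\nu)$. There are at most $n/2+r$ distinct rows. The sign matrix has norm $O(\sqrt n)$ with probability $1-2e^{-n}$, and then Assumption 1 holds for small $c$.

For these $k$, we always have $\|Ue_k\|^2\lesssim n/r$. Flipping one sign thus changes $C$ by $\lesssim\delta^2n/r^2$ in squared Frobenius norm, and costs divergence $\lesssim\delta^2\nu/r\le c$. By Assouad's lemma, every estimator misses a constant fraction of the $\asymp nr$ signs on average. The exceptional event does not affect this conclusion.

Decode $\epsilon_{ik}$ as the sign of $\sum_{j\in\mathcal V_k}\hat C(i,j)$. Each mistake contributes $\gtrsim\delta^2n/r^2$ to the squared loss. The risk is therefore $\gtrsim n^2\delta^2/r\asymp n^2/(\nu\vee r)$.

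Apply this to $\hat C=\sum_s(\nu_s/\nu)\hat L_s/h_s^2$. By convexity,
$$
\sum_s\sigma_s^{-2}\|\hat L_s-L_s\|_{\rm F}^2\ge\frac{r\nu}{n}\|\hat C-C\|_{\rm F}^2,
$$
which gives the term $n(r\wedge\nu)$.

Finally, keep the base $C$ and take $H_s(i,i)\in\{h_s,(1+\delta_s)h_s\}$, with $\delta_s^2=c(1\wedge\nu_s^{-1})$. Changing one degree costs divergence $\lesssim\nu_s\delta_s^2\le c$. By Lemma 1(i) on the diagonal, two choices that differ at $k$ nodes of view $s$ satisfy $\sigma_s^{-2}\|L_s-L_s'\|_{\rm F}^2\gtrsim k\nu_s\delta_s^2$. Assouad's lemma gives the term $n\sum_s(1\wedge\nu_s)$. ∎
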